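# A CONVEXITY PROOF OF ASYMPTOTIC NORMALITY FOR UNCONDITIONAL EXPECTED MAXIMUM PRODUCTION FRONTIERS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the asymptotic normality theorem of Daouia, Florens, and Simar (2021) for the unconditional order-$m$ frontier estimator, when the trimming level $m$ grows with the sample size $n$. The data are i.i.d. and lie below a finite frontier. By convexity, the linearization error has a constant sign, so only its mean has to be bounded. This is done by counting repeated indices in a resample. When the tail of the output distribution is asymptotically a power of the distance to the frontier, we obtain the exact order of the asymptotic variance. We then show that, for $m\to\infty$, the standardized estimator has a standard normal limit if and only if $m/n\to0$. Normality of the bias-corrected estimator follows in this range when the tail exponent is known, under a second-order condition and growth conditions on an auxiliary trimming level.

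## 1. INTRODUCTION

A production frontier $\varphi(x)$ records the largest output that can be obtained from a vector of inputs $x$. Its classical nonparametric estimator is the Free Disposal Hull (FDH) of Deprins, Simar, and Tulkens (1984), which envelops the whole sample and can be displaced by a single outlier. Cazals, Florens, and Simar (2002) proposed to estimate instead the expected maximum of $m$ outputs, drawn conditionally on the inputs being at most $x$. Daouia, Florens, and Simar (2012) let $m$ grow slowly with $n$ and corrected the bias, which gives an asymptotically normal estimator of the frontier itself.

Daouia, Florens, and Simar (2021), hereafter DFS, introduced an unconditional version $\widehat\varphi_m(x)$ that is monotone in $x$. We take as their main result their Theorem 4, which gives the asymptotic normality of $\widehat\varphi_{m}(x)$ for growing $m$, together with its bias-corrected form, their Theorem 6. Their proof follows Daouia et al. (2012). It controls a Taylor remainder almost surely, through the law of the iterated logarithm for empirical distribution functions and a limit argument for the random intermediate point. The variance is bounded from below and from above by separate arguments, the second of which uses a moment convergence theorem of Daouia, Florens, and Simar (2010). These two bounds differ by a factor $m$, and the explicit range obtained for $m$ stays below $n^{1/3}$.

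In this paper, we work with the mean of the remainder. The remainder is nonnegative because $t\mapsto t^m$ is convex, so its $L^1$ norm is just the bias of the estimator. A short resampling argument bounds this bias. Under the power-tail condition of DFS, a single change of variable then evaluates all the integrals involved. Apart from Markov's inequality and dominated convergence, the only tool is the central limit theorem for bounded summands. No result of DFS, of empirical process theory, or of extreme value theory is used. Under the same tail condition, the proof covers the whole range $m\to\infty$, $m=o(n)$, which cannot be enlarged.

Several ingredients have earlier sources. The linear term and its variance are those of DFS, and bounding a nonnegative remainder by its mean is a standard device. The interpretation of binomial moments by resampling from an urn appears in Ahle (2021), who proves that $\mathbb E(N/n)^m\le\{q+m/(2n)\}^m$ for $N$ binomial with parameters $(n,q)$. We need an elementary variant in which the correction to $q$ carries the factor $1-q$. The range $m=o(n)$ is familiar from U-statistics built on the largest values of subsamples; see Wager (2014) and Oorschot, Segers, and Zhou (2023), whose proofs use the Hoeffding decomposition. Those statistics subsample without replacement and are unbiased, whereas $\widehat\varphi_m(x)$ is a biased V-statistic. V-statistics of growing order are studied by Zhou, Mentch, and Hooker (2021). The plug-in expected maximum also occurs in Daouia, Gijbels, and Stupfler (2019) and Lando and Tedesco (2026).

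Section 2 states the results, including short derivations of Theorems 1–3 of DFS from the same linearization. Section 3 concludes. The proofs are in the Appendix.

## 2. ASYMPTOTICS OF UNCONDITIONAL $m$-FRONTIERS

### 2.1. Model and Notation

We work in the model of DFS. The pairs $(X_i,Y_i)\in\mathbb R_+^p\times\mathbb R_+$ are i.i.d. and satisfy $Y_i\le\varphi(X_i)$, where $\varphi$ is finite and nondecreasing. Fix $x$ with $\mathbb P(X_1\le x)>0$ and put $Y_i^x=Y_i\mathbb 1(X_i\le x)$. Let $F$ be the distribution function of these variables, $\widehat F$ their empirical distribution function, and $S=1-F$. In this model, $\varphi(x)$ is the right endpoint of $F$.

We omit the argument $x$ when it is fixed. Trimming levels are positive integers. The order-$m$ frontier $\varphi_m=\mathbb E\max(Y_1^x,\dots,Y_m^x)$ and its plug-in estimator are

$$
\varphi_m=\varphi-\int_0^\varphi F^m(y)\,dy,\qquad \widehat\varphi_m=\varphi-\int_0^\varphi \widehat F^m(y)\,dy. \tag{1}
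$$

Write $B_m=\varphi-\varphi_m$, and define

$$
Z_{m,i}=m\int_0^\varphi F^{m-1}(y)\{F(y)-\mathbb 1(Y_i^x\le y)\}\,dy,\qquad \Phi_{m,n}=\frac1n\sum_{i=1}^nZ_{m,i}.
$$

The $Z_{m,i}$ are i.i.d. and centered, and

$$
|Z_{m,i}|\le m\int_0^\varphi F^{m-1}(y)\,dy\le m\varphi. \tag{2}
$$

For $y\le z$, the indicators at $y$ and $z$ have covariance $F(y)S(z)$. Hence the variance of $Z_{m,i}$, denoted $\sigma^2(x,m)$ in DFS, is

$$
\sigma_m^2=2m^2\iint_{0<y<z<\varphi}F^m(y)F^{m-1}(z)S(z)\,dy\,dz. \tag{3}
$$

### 2.2. A One-Sided Linearization

By (1), we have $\widehat\varphi_m-\varphi_m=\Phi_{m,n}-R_{m,n}$, where

$$
R_{m,n}=\int_0^\varphi\big\{\widehat F^m-F^m-mF^{m-1}(\widehat F-F)\big\}\,dy. \tag{4}
$$

**PROPOSITION 1.** *For all $m,n\ge1$, we have $R_{m,n}\ge0$ and $\mathbb ER_{m,n}\le 2m\varphi/n$. If $2\le m\le n/2$, then more precisely*

$$
\mathbb ER_{m,n}\le\frac mn\int_0^\varphi mS(y)\,e^{-mS(y)/4}\,dy. \tag{5}
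$$

### 2.3. Growing Trimming Levels

For a sequence $m=m_n$, put

$$
T_n=\frac{\sqrt n}{\sigma_{m_n}}\big(\widehat\varphi_{m_n}-\varphi_{m_n}\big).
$$

The tail condition of DFS reads as follows.

**Condition $\mathcal C(\rho,\ell)$:** There are $\rho,\ell>0$ such that $S(y)\sim\ell(\varphi-y)^\rho$ as $y\uparrow\varphi$.

Under this condition, we write

$$
b_m=(m\ell)^{-1/\rho},\qquad \gamma=\Gamma(1+1/\rho),\qquad V_\rho=2\iint_{0<t<s}t^\rho e^{-s^\rho-t^\rho}\,dt\,ds\in(0,\infty).
$$

**THEOREM 1.**

(i) *If $\sigma_{m_n}>0$ and $m_n/\sigma_{m_n}=o(\sqrt n)$, then $T_n\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

(ii) *Under $\mathcal C(\rho,\ell)$, we have $B_m\sim\gamma\,b_m$ and $\sigma_m^2\sim V_\rho\,m\,b_m^2$ as $m\to\infty$.*

(iii) *Under $\mathcal C(\rho,\ell)$, if $m_n\to\infty$, then $T_n\xrightarrow{\mathcal L}\mathcal N(0,1)$ if and only if $m_n/n\to0$.*

Each part contains the corresponding part of Theorem 4 of DFS. To see this, put $N_n=\sqrt n/\log\log n$ and $\kappa=(3/2+1/\rho)^{-1}$.

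- Their part (i) assumes $m_n\to\infty$ and $m_n^2/\sigma_{m_n}=O(N_n)$. This implies our hypothesis.
- Their part (ii) places $\sigma_m^2$ between constant multiples of $m^{1-2/\rho}$ and $m^{2-2/\rho}$. Ours gives $\sigma_m^2\sim V_\rho\,\ell^{-2/\rho}m^{1-2/\rho}$.
- Their part (iii) assumes $m_n\to\infty$ and $m_n=O(N_n^\kappa)$. Since $\kappa<2/3$, this implies $m_n=o(n^{1/3})$.

For the statement of DFS alone, even the resampling argument can be skipped. Taylor's formula in (4) gives

$$
0\le R_{m,n}\le\frac{m^2}{2}\int_0^\varphi(\widehat F-F)^2\,dy, \tag{6}
$$

so that $\mathbb ER_{m,n}\le m^2\varphi/(8n)$. Under their hypothesis, this bound can replace Proposition 1 in the proof of (i). By (ii), their part (iii) is then a special case of their part (i). Proposition 1 is what extends the result to the optimal range.

### 2.4. The Bias-Corrected Estimator

As in Theorem 6 of DFS, suppose that $\rho$ is known. Fix an integer $a\ge2$ and a second trimming level $\tilde m=\tilde m_n$. Substituting their equation (18) into their equation (17) gives the estimator

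$$
\widetilde\varphi_m=\widehat\varphi_m+\widehat B_m,\qquad 
\widehat B_m=\Big(\frac{\tilde m}{m}\Big)^{1/\rho}\,\frac{\widehat\varphi_{a\tilde m}-\widehat\varphi_{\tilde m}}{1-a^{-1/\rho}}. \tag{7}
$$

Their second-order condition reads as follows.

**Condition $\mathcal C_2(\rho,\ell,\alpha)$:** There is $\alpha>0$ such that $B_m=b_m\{\gamma+o(m^{-\alpha/\rho})\}$ as $m\to\infty$.

**THEOREM 2.** *Assume $\mathcal C(\rho,\ell)$ and $\mathcal C_2(\rho,\ell,\alpha)$, and let*

$$
\tilde m_n\to\infty,\qquad \tilde m_n=o(m_n\wedge n),\qquad \sqrt{n/m_n}\;\tilde m_n^{-\alpha/\rho}=O(1). \tag{8}
$$

*Then*

$$
\frac{\sqrt n}{\sigma_{m_n}}\big(\widetilde\varphi_{m_n}-\varphi\big)=T_n+o_p(1).
$$

*In particular, the left-hand side converges in law to $\mathcal N(0,1)$ if and only if $m_n/n\to0$.*

Theorem 6 of DFS takes $m_n\sim cN_n^{\mu}$ and $\tilde m_n\sim\tilde cN_n^{\tilde\mu}$, with $\mu=\kappa-\varepsilon$ and $\tilde\mu=\kappa-\tilde\varepsilon$. Its hypotheses are $\alpha>\rho+1$ and

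$$
0<\tilde\mu<\kappa,\qquad 2\tilde\mu<\mu,\qquad 1-\mu/2-\alpha\tilde\mu/\rho<0.
$$

The displayed inequalities imply (8), so the assumption $\alpha>\rho+1$ is not needed.

One point in their statement needs care. Their proof applies their Theorem 4(iii) to $m_n$ and thus presupposes $\mu\le\kappa$, although the printed statement does not restrict the sign of $\varepsilon$. Theorem 2 settles every case. The conclusion holds for $\mu\le2$, which includes their range, and it is false for $\mu>2$.

### 2.5. Fixed and Large Trimming Levels

The next result contains Theorems 1 and 2 of DFS.

**THEOREM 3.** *Let $m\ge1$ be fixed.*

(i) *Suppose that $Y_1$ is bounded, and let $\mathcal X$ be any set on which $\mathbb P(X_1\le x)>0$. Then $\sup_{x\in\mathcal X}\sqrt nR_{m,n}(x)\to0$ in probability, and $\sqrt n(\widehat\varphi_m-\varphi_m)$ converges in law in $L^\infty(\mathcal X)$ to the centered Gaussian process $L\mathbb F$ defined in the proof.*

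(ii) *For fixed $x$ and either sign, almost surely,*

$$
\limsup_{n\to\infty}\ \pm\frac{\sqrt n(\widehat\varphi_m-\varphi_m)}{\sqrt{2\log\log n}}=\sigma_m.
$$

The last result contains Theorem 3 of DFS, which requires $m_n$ to be at least of order $n\log n$.

**THEOREM 4.** *Under $\mathcal C(\rho,\ell)$, if $m_n/n\to\infty$, then $(\varphi-\widehat\varphi_{m_n})/b_n\xrightarrow{\mathcal L}W$, where $\mathbb P(W>t)=e^{-t^\rho}$ for $t\ge0$.*

## 3. CONCLUSION

The asymptotic normality of the unconditional order-$m$ frontier follows from the sign of its linearization error and a bound on the mean of that error. Under the power-tail condition, the resulting criterion for $m\to\infty$ is exactly $m/n\to0$. Our results for growing $m$ are pointwise in $x$ and use the theoretical standardization $\sigma_m$, as do those of DFS. We have not treated the estimation of $\rho$ and $\ell$ in their Theorem 5. Bias correction with an estimated exponent, which they leave open, is not settled here.

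## Appendix: Proofs

**Proof of Proposition 1.** The integrand in (4) is nonnegative by convexity of $t\mapsto t^m$. Since $\mathbb E\widehat F=F$,

$$
\mathbb ER_{m,n}=\int_0^\varphi\big(\mathbb E\widehat F^m-F^m\big)\,dy. \tag{A.1}
$$

Let $2\le m\le n/2$ and fix $y$. Draw indices $I_1,\dots,I_m$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Let $A_k$ be the event that $Y^x_{I_j}\le y$ for all $j\le k$. Conditioning on the data gives $\mathbb P(A_m)=\mathbb E\widehat F^m(y)$.

Now condition instead on the first $k<m$ indices and on the observations they select. With probability at least $1-m/n$, the next index is new. In that case it selects an independent draw from $F$, which exceeds $y$ with probability $S(y)$. Hence

$$
\mathbb P(A_{k+1})\le G(y)\,\mathbb P(A_k),\qquad G:=1-(1-m/n)S=F+(m/n)S.
$$

It follows that $\mathbb E\widehat F^m\le G^m$. As $F\le G\le1-S/2\le e^{-S/2}$ and $m-1\ge m/2$, we get

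$$
\mathbb E\widehat F^m-F^m\le m(G-F)G^{m-1}\le\frac mn\,mS\,e^{-mS/4}.
$$

This proves (5). The bound $2m\varphi/n$ follows because $ue^{-u/4}\le4/e<2$. It also holds for $m=1$, where $R_{1,n}=0$, and for $m>n/2$, where (A.1) is at most $\varphi$. ■

**Proof of Theorem 1.** Write $m=m_n$ and

$$
T_n=\sum_{i=1}^n\frac{Z_{m,i}}{\sqrt n\,\sigma_m}-\frac{\sqrt nR_{m,n}}{\sigma_m},\qquad 
\delta_n:=\frac{\|Z_{m,1}\|_\infty}{\sqrt n\,\sigma_m}+\frac{\sqrt n\,\mathbb ER_{m,n}}{\sigma_m}.
$$

If $\delta_n\to0$, then $T_n\xrightarrow{\mathcal L}\mathcal N(0,1)$. Indeed, the summands are independent, centered and bounded by $\delta_n$, and their variances add up to one, so Lindeberg's theorem applies to the sum. The nonnegative remainder tends to zero in probability by Markov's inequality.

(i) By (2) and Proposition 1, $\delta_n\le3\varphi m/(\sqrt n\,\sigma_m)\to0$.

(ii) The ratio $S(\varphi-u)/(\ell u^\rho)$ tends to $1$ as $u\downarrow0$, and $S$ is monotone and positive on $[0,\varphi)$. The ratio therefore lies between two positive constants $c$ and $C$ for all $u\in(0,\varphi]$. Put $h_m(t)=mS(\varphi-b_mt)$ for $0<t<\varphi/b_m$. Since $m\ell b_m^\rho=1$,

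$$
h_m(t)\to t^\rho,\qquad ct^\rho\le h_m(t)\le Ct^\rho. \tag{A.2}
$$

Consequently, for $m\ge2$ and $k\in\{m-1,m\}$,

$$
F^k(\varphi-b_mt)=\{1-h_m(t)/m\}^k\to e^{-t^\rho},\qquad F^k(\varphi-b_mt)\le e^{-ct^\rho/2}. \tag{A.3}
$$

Substitute $y=\varphi-b_ms$ and $z=\varphi-b_mt$ in (1) and (3). Dominated convergence gives

$$
\frac1{b_m}\int_0^\varphi F^k\,dy\to\int_0^\infty e^{-s^\rho}ds=\gamma \tag{A.4}
$$

and

$$
\frac{\sigma_m^2}{mb_m^2}=2\iint_{0<t<s<\varphi/b_m}F^m(\varphi-b_ms)\,F^{m-1}(\varphi-b_mt)\,h_m(t)\,dt\,ds\to V_\rho.
$$

(iii) The same substitution in (5), with (A.2), gives for $2\le m\le n/2$

$$
\mathbb ER_{m,n}\le\frac{mb_m}{n}\int_0^\infty Ct^\rho e^{-ct^\rho/4}\,dt. \tag{A.5}
$$

By (2) and (A.4), $\|Z_{m,1}\|_\infty=O(mb_m)$. By (ii), $\sigma_m\asymp\sqrt m\,b_m$. Thus, if $m/n\to0$, we have $\delta_n=O(\sqrt{m/n})\to0$.

Conversely, $\widehat\varphi_m\le\varphi$ gives $T_n\le\sqrt nB_m/\sigma_m=O(\sqrt{n/m})$. If $m/n\not\to0$, then $T_n$ is bounded above by a constant along a subsequence, which excludes a standard normal limit. ■

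**Proof of Theorem 2.** Apply Theorem 1(ii)–(iii) and $\mathcal C_2(\rho,\ell,\alpha)$ at the levels $k=\tilde m$ and $k=a\tilde m$. This gives

$$
\varphi-\widehat\varphi_k=b_k\big\{\gamma+o(\tilde m^{-\alpha/\rho})+O_p(\sqrt{\tilde m/n})\big\}.
$$

Insert these two expansions in (7), using $b_{a\tilde m}=a^{-1/\rho}b_{\tilde m}$ and $(\tilde m/m)^{1/\rho}b_{\tilde m}=b_m$. Then subtract $B_m=b_m\{\gamma+o(m^{-\alpha/\rho})\}$. As $\tilde m\le m$ for large $n$, we obtain

$$
\widehat B_m-B_m=b_m\big\{o(\tilde m^{-\alpha/\rho})+O_p(\sqrt{\tilde m/n})\big\}.
$$

Since $\sigma_m\asymp\sqrt m\,b_m$, condition (8) yields

$$
\frac{\sqrt n}{\sigma_m}(\widehat B_m-B_m)=o\big(\sqrt{n/m}\;\tilde m^{-\alpha/\rho}\big)+O_p\big(\sqrt{\tilde m/m}\big)=o_p(1).
$$

Finally, $\widetilde\varphi_m-\varphi=(\widehat\varphi_m-\varphi_m)+(\widehat B_m-B_m)$, and Theorem 1(iii) applies. ■

**Proof of Theorem 3.** (i) Let $H$ and $\widehat H$ be the true and empirical joint distribution functions of the pairs $(X_i,Y_i)$. By the multivariate Donsker theorem (van der Vaart and Wellner, 1996, p. 82), $\mathbb G_n=\sqrt n(\widehat H-H)$ converges in law, for the supremum norm on $\overline{\mathbb R}^{p+1}$, to a tight $H$-Brownian bridge $\mathbb F$.

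Let $\tau$ be a bound for $Y_1$, and write $F_x$ and $\widehat F_x$ to show the dependence on $x$. For $y\ge0$,

$$
\sqrt n\{F_x(y)-\widehat F_x(y)\}=\mathbb G_n(x,\infty)-\mathbb G_n(x,y).
$$

Hence (6) gives $\sup_{x\in\mathcal X}\sqrt nR_{m,n}(x)\le2m^2\tau\|\mathbb G_n\|_\infty^2/\sqrt n=o_p(1)$. Moreover, $\sqrt n\,\Phi_{m,n}=L\mathbb G_n$, where

$$
(Lh)(x)=m\int_0^{\varphi(x)}F_x^{m-1}(y)\{h(x,\infty)-h(x,y)\}\,dy.
$$

The map $L$ is linear, of norm at most $2m\tau$, from the closed subspace of bounded Borel functions into $L^\infty(\mathcal X)$. The continuous mapping theorem gives the centered Gaussian limit $L\mathbb F$.

(ii) The sixth central moment of a binomial proportion is $O(n^{-3})$, uniformly in the success probability. By (6) and Jensen's inequality, $\mathbb E(\sqrt nR_{m,n})^3=O(n^{-3/2})$. This is summable, so $\sqrt nR_{m,n}\to0$ almost surely.

It remains to apply the classical law of the iterated logarithm (Serfling, 1980, p. 35) to $Z_i=Z_{m,i}$. It states that centered i.i.d. variables with finite variance $\sigma^2$ satisfy $\limsup\pm\sum_{i\le n}Z_i/\sqrt{2n\log\log n}=\sigma$ almost surely. ■

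**Proof of Theorem 4.** Let $\widehat\varphi=\max_{i\le n}Y_i^x$ be the FDH estimator. By (A.3), for $t>0$,

$$
\mathbb P(\varphi-\widehat\varphi\ge b_nt)=F^n(\varphi-b_nt)\to e^{-t^\rho}.
$$

On $[0,\widehat\varphi)$ we have $\widehat F\le1-1/n$. Taking $k=\lfloor n/2\rfloor$, we get for large $n$

$$
0\le\widehat\varphi-\widehat\varphi_m=\int_0^{\widehat\varphi}\widehat F^m\,dy\le e^{-(m-k)/n}\int_0^\varphi\widehat F^k\,dy.
$$

By (A.1), the last integral has mean $B_k+\mathbb ER_{k,n}$, which is $O(b_n)$ by (A.4) and (A.5). Since $m/n\to\infty$, it follows that $\widehat\varphi-\widehat\varphi_m=o_p(b_n)$. ■
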